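# A Hybrid Stochastic Algorithm with Minimax Trajectory Complexity for Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the number of trajectories needed to learn an $\varepsilon$-Nash policy of a Markov potential game, jointly in the horizon $H$, the number of states $S$, the number of actions per agent $A$, and the range $\Delta$ of the potential. For small $\varepsilon$ and a wide range of agent numbers $n$, it is $\widetilde\Theta(\Delta H^3SA\,\varepsilon^{-3})$. For cooperative games this gives $\widetilde\Theta(H^4SA\,\varepsilon^{-3})$ for every $n$ above a logarithmic threshold. The upper bound improves that of Song, Mei and Bai by a factor of $n$. It is attained by a single-loop method whose hybrid estimator needs no importance weights. The lower bound holds for every learner and allows mixed policies as output. In addition, the complexity of every Markov potential game depends on $n$ only through $\Delta$ and logarithms.

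## 1 Introduction

Pham et al. (2020) combined the REINFORCE and SARAH estimators and reached a stationary point of a composite policy optimization problem with $O(\varepsilon^{-3})$ trajectories, assuming that importance weights have bounded variance. The exponent is optimal in oracle models (Arjevani et al., 2023; Paczolay et al., 2024). These results leave open the cost of local policy search in an actual environment, as a function of its size and horizon.

The question matters most in multi-agent reinforcement learning. A globally optimal joint policy can require exponentially many trajectories in $n$, so the standard goal is a local solution, namely a Nash equilibrium. In Markov potential games, policy gradient methods reach it at the rates $\varepsilon^{-6}$ (Leonardos et al., 2022), $\varepsilon^{-5}$ (Ding et al., 2022) and, with variance reduction, $\varepsilon^{-4.5}$ (Mao et al., 2022), under coverage assumptions.

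The closest work is by Song et al. (2022). They need no coverage assumption, and their method tests the agents one after another. Their lower bound applies to pure policies and is of order $\varepsilon^{-2}$. Anand and Karmarkar (2026) obtain polylogarithmic dependence on $n$ for homogeneous local agents. Xiong and Singh (2026) state an $O(\varepsilon^{-11/4})$ bound for cooperative games; by Theorem 5.1, the factor hidden in such a bound cannot be uniformly polynomial in $n,S,A,H$. Babichenko and Rubinstein (2020) prove exponential query lower bounds for mixed equilibria of potential games at exponentially small accuracy.

**Table 1:** Leading terms of the trajectory complexity. Corollary 5.1 gives the range in which the last two rows match.

| Result | Type | Trajectories |
|---|---|---|
| Song et al. (2022) | upper | $\widetilde O(n\Delta H^3SA\,\varepsilon^{-3})$ |
| Song et al. (2022) | lower, pure policies | $\Omega(nH^2A\,\varepsilon^{-2})$ |
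| **Theorem 4.1** | upper | $\widetilde O(\Delta H^3SA\,\varepsilon^{-3})$ |
| **Theorem 5.1** | lower, mixed policies | $\widetilde\Omega(\Delta H^3SA\,\varepsilon^{-3})$ |

**Our approach:** One agent at a time moves slightly toward an optimistic best response, as in fictitious play (Monderer and Shapley, 1996). The hybrid recursion then becomes an exact form of implicit gradient transport (Arnold et al., 2019), and one stream of data serves all agents.

Reusing this data for changing value functions would ordinarily cost a factor of $S$. We avoid it through a structural property of potential games: either an agent cannot affect the probability of reaching a state, or it agrees with every other agent about the value of that agent's moves there. After states of the first kind are cut out, all value functions drift slowly.

The analysis uses optimism and the law of total variance (Azar et al., 2017) and reference values (Zhang et al., 2020). The lower bound draws on hidden random paths (Aldous, 1983), paired forward and backward paths (Hubáček and Yogev, 2017), replication of players (Chen et al., 2017; Babichenko and Rubinstein, 2020), and waiting states (Domingues et al., 2021).

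**Our contribution:**

- (a) We give an algorithm with complexity $\widetilde O(\Delta H^3SA\,\varepsilon^{-3})$ for small $\varepsilon$, without assumptions on coverage or importance weights.
- (b) We show that $\Delta\,\varepsilon^{-3}\,\mathrm{poly}(S,A,H,\log(n\Delta/\varepsilon))$ trajectories suffice in every Markov potential game.
- (c) We prove that the entire product $\Delta H^3SA\,\varepsilon^{-3}$ is necessary, up to logarithms.

**Paper outline:** Section 2 states the problem. Sections 3 and 4 present and analyze the algorithm, and Section 5 gives the lower bound. All proofs are in the Supplementary Document.

## 2 Model and Problem Statement

**Model:** There are $n$ agents with $A$ actions each, $S$ states, and $H$ steps. A *node* is a pair $x=(h,s)$ of a step and a state. Step 1 has a single node $x_1$, where every trajectory starts. Given a node and a joint action, the environment draws rewards $(r_1,\dots,r_n)\in[0,1]^n$ and the next node $x'$ from a fixed unknown law. Functions of nodes are zero after step $H$.

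A policy $\pi=(\pi_1,\dots,\pi_n)$ is a product of Markov policies. We write $J_j(\pi)$ for the expected return of agent $j$ and $d^\pi(x)$ for the probability of visiting $x$.

**Learning protocol:** The learner chooses all actions, observes all rewards and transitions, and outputs a policy. Its cost is the number of trajectories.

## 3 A New Hybrid Stochastic Algorithm

### 3.1 Assumptions

**Assumption 3.1.** There are a known $\Delta\ge1$ and a function $\Phi$ from policies to $[0,\Delta]$ such that $J_j-\Phi$ does not depend on $\pi_j$, for each $j$.

This is the class studied by Song et al. (2022). A game is *cooperative* if all agents receive the same reward. In that case $\Delta=H$ is always valid.

### 3.2 Optimality Condition

Maximizing $\Phi$ is a composite problem whose regularizer is the indicator of a product of simplices. We measure local optimality by
$$\operatorname{Gap}(\pi):=\max_j\max_{\nu}\,\big[J_j(\nu,\pi_{-j})-J_j(\pi)\big],$$
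where $\nu$ ranges over policies of agent $j$. The policy $\pi$ is *$\varepsilon$-Nash* if $\operatorname{Gap}(\pi)\le\varepsilon$.

### 3.3 Inert Nodes and Cut Sets

A node $x$ is *inert for $j$* if $d^\pi(x)$ does not depend on $\pi_j$, whatever $\pi_{-j}$ is. Agent $j$ keeps a *cut set* $C_j\ni x_1$ of nodes found to be inert. For a function $V$ belonging to agent $j$, put $V^\circ:=V\mathbf 1_{\{x\notin C_j\}}$ and
$$B_jV(x,a):=\mathbb E\big[r_j+V^\circ(x')\mid x,\ a_j=a,\ a_{-j}\sim\pi_{-j}\big].$$
Write $f[\nu]:=\mathbb E\sum_h f(x_h,a_{j,h})$ under the policy $(\nu,\pi_{-j})$. If $C_j$ is inert for $j$, telescoping gives
$$(V-B_jV)[\nu]=\sum_{x\in C_j}d^\pi(x)V(x)-J_j(\nu,\pi_{-j}).\tag{1}$$

Let $Y_{j,h}$ be the reward of $j$ from step $h$ up to, but excluding, the first later visit to $C_j$. Define
$$U_j(x):=\mathbb E^\pi[Y_{j,h}\mid x_h=x],\qquad 
\alpha_j^i(x,a):=\mathbb E\big[r_j+U_j^\circ(x')\mid x,\ a_i=a,\ a_{-i}\sim\pi_{-i}\big]-U_j(x).$$
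Thus $\alpha^i_j$ is the advantage to $j$ of an action of $i$. By (1), $\alpha^j_j[\nu]=J_j(\nu,\pi_{-j})-J_j(\pi)$.

**Lemma 3.1.** *Let $C_i$ and $C_j$ be inert for $i$ and $j$, respectively. If $x$ is not inert for $j$, then $\alpha^i_j(x,\cdot)=\alpha^i_i(x,\cdot)$ for every $\pi$.*

Any disagreement therefore certifies that $x$ is exactly inert. We detect it with the REINFORCE statistic
$$\mathbf 1\{x_h=x\}\big(\mathbf 1\{a_{i,h}=a\}-\pi_i(a|x)\big)Y_{j,h},\tag{2}$$
whose mean under $\pi$ is $G^i_j(x,a):=d^\pi(x)\pi_i(a|x)\alpha^i_j(x,a)$.

### 3.4 The Hybrid Estimator

The recursion of Pham et al. (2020) tracks a map $F$ by multiplying the old estimate by $\beta$ and adding an estimate of
$$\beta\,[F(\pi^{t+1})-F(\pi^t)]+(1-\beta)F(\pi^{t+1}).$$
If $F$ is affine and $\pi^{t+1}=\beta\pi^t+(1-\beta)\mu$, this equals $(1-\beta)F(\mu)$. One sample from $\mu$ then estimates both terms. At a fixed node, the law of the observation is affine in one agent's policy, so we apply this idea node by node.

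Let superscript $k$ denote the main trajectory of iteration $k$. At iteration $t$, for a node $x$ at step $h$, set
$$w_k:=\beta^{t-1-k},\qquad \chi_k:=w_k\mathbf 1\{x_h^k=x,\ a^k_{j,h}=a\},$$
$$\hat N_j(x,a):=\sum_{k<t}\chi_k,\qquad 
\hat B_jV(x,a):=\frac{\sum_{k<t}\chi_k\big(r^k_{j,h}+V^\circ(x^k_{h+1})\big)}{\hat N_j(x,a)},$$
with $0/0:=0$. Optimistic values are computed backward in $h$, with $\kappa/0:=\infty$:
$$V_j(x):=\max_a\,\min\Big\{H-h+1,\ \hat B_jV_j(x,a)+\frac{\kappa}{\hat N_j(x,a)}\Big\}.\tag{3}$$
Let $\mu_j(x)$ be a maximizing action. The *score* of agent $j$ is
$$\Gamma_j:=\sum_{x,a}\hat N_j(x,a)\big[V_j(x)-\hat B_jV_j(x,a)\big].$$

### 3.5 The Complete Algorithm

With $\iota:=\log(nSAH\Delta/\varepsilon)$, the parameters are
$$\kappa:=\frac{\iota H^2}{\varepsilon},\quad \delta:=\frac{\varepsilon}{\kappa SAH},\quad \beta:=1-\delta,\quad T:=\Big\lceil\frac{\Delta}{\varepsilon\delta}\Big\rceil,\quad L:=\Big\lceil\frac1\varepsilon\Big\rceil,\quad \eta:=\varepsilon^{1/3}.$$

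**Algorithm 1.**

Start with $\pi^1$ uniform, $N_1\equiv1$, and $C_j=\{x_1\}$. For $t=1,\dots,T$:

1. If $t\equiv1\pmod L$, sample $L$ test trajectories from $\pi^t$ and average (2) to obtain $\hat G^i_j$. Then add $x$ to $C_j$ whenever $|\hat G^i_j(x,a)-\hat G^i_i(x,a)|>\eta$ for some $i,a$.
2. Compute $V_j,\mu_j,\Gamma_j$ for every $j$. Let $i=i_t$ maximize $\Gamma_j$.
3. Sample one main trajectory from $(\mu_i,\pi^t_{-i})$.
4. Set $N_{t+1}(x):=\beta N_t(x)+\mathbf 1\{x\text{ is visited}\}$. At each visited node, set
$$\pi_i^{t+1}(\cdot|x):=\Big(1-\frac1{N_{t+1}(x)}\Big)\pi^t_i(\cdot|x)+\frac{\mathbf 1\{\cdot=\mu_i(x)\}}{N_{t+1}(x)}.$$
Leave the rest of the policy unchanged.

Output $\tilde\pi$, chosen uniformly from $\pi^1,\dots,\pi^T$.

The algorithm runs in polynomial time and uses at most $2T+L=O(\Delta H^3SA\,\iota\,\varepsilon^{-3})$ trajectories.

## 4 Convergence Analysis

Below, $c$ and $C$ are absolute constants, and $O^*$ hides a fixed polynomial in $S,A,H,\iota$. We let $K$ be a sufficiently large such polynomial and assume $\varepsilon\le1/K$. The iteration index is omitted when it is clear.

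### 4.1 Properties of the hybrid estimator

Put $N_j(x,a):=N_t(x)\pi^t_j(a|x)$ and $M_t:=N_t(x_1)=(1-\beta^t)/\delta$. Let $p^k:=(\mu_{i_k},\pi^k_{-i_k})$ be the policy played at iteration $k$.

**Lemma 4.1 (Key properties).** *As measures on joint actions,*
$$\sum_{k<t}w_k\mathbf 1\{x^k_h=x\}\,p^k(\cdot|x)+\beta^{t-1}\pi^1(\cdot|x)=N_t(x)\,\pi^t(\cdot|x).\tag{4}$$
*Moreover, $u_t:=\sum_h\min\{1,1/N_{i_t}(x^t_h,a^t_{i_t,h})\}$ satisfies $\sum_{t\le T}u_t\le CSAH\,\delta T$.*

The second bound does not involve $n$. Next define
$$b_j:=\min\{H,\kappa/\hat N_j\},\qquad \xi_j:=\big(|\hat B_jV_j-B_jV_j|-b_j\big)^+ .$$
Let $\sigma_j^2(x,a)$ be the variance of $r_j+V_j^\circ(x')$ under the law defining $B_j$. Let $U_j^{k\circ}$ be $U_j^\circ$ for the policy and cut set used in step 2 of iteration $k$. We measure the drift of the values by
$$D_t:=\max_j\ \delta\sum_{k<t}w_k\sum_h\big|V_j^\circ-U_j^{k\circ}\big|(x^k_h).$$
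Call iteration $t$ *good* if $D_t\le c/(S^2A)$, for a small enough $c$.

**Lemma 4.2 (Estimation error).** *On an event $\mathcal E$ of probability at least $1-T^{-2}$, the following hold throughout the run.*

- *(a) Every $\hat G^i_j$ is within $\eta/2$ of its mean, and every $C_j$ is inert for $j$.*
- *(b) $|\hat N_j-N_j|\le N_j/8+C\iota$ and $|N_t-M_td^{\pi^t}|\le O^*(1+\sqrt{N_t})$.*
- *(c) $\xi_j\le CS\varepsilon$. At good iterations, also $\xi_j\le C\varepsilon\sigma_j^2/H^2$.*

### 4.2 Complexity Estimates

Let $\rho_j:=V_j-B_jV_j$ and $R_j:=\rho_j+\xi_j$. Set $\zeta_t:=C\varepsilon$ at good iterations and $\zeta_t:=CSH\varepsilon$ otherwise. With $i=i_t$, define
$$g_t:=\max_jR_j[\pi_j^t]+\zeta_t,\qquad I_t:=\alpha^i_i[\mu_i],\qquad \mathsf b_t:=b_i[\mu_i],\qquad \varepsilon_t:=\kappa SAH/M_t .$$

**Lemma 4.3 (One-iteration analysis).** *On $\mathcal E$, we have $|\rho_j|[\pi_j^t]\le2g_t$ for all $j$, and*
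$$\operatorname{Gap}(\pi^t)\le g_t\le5I_t+C(\mathsf b_t+\zeta_t+\varepsilon_t).\tag{5}$$

**Theorem 4.1.** *Under Assumption 3.1 and for $\varepsilon\le1/K$, Algorithm 1 satisfies:*

- *(a) $\mathbb E\operatorname{Gap}(\tilde\pi)\le K\varepsilon$ for every $n$;*
- *(b) $\mathbb E\operatorname{Gap}(\tilde\pi)\le C\varepsilon$ if the game is cooperative or $n\le\Delta/(K\varepsilon)$.*

Applying part (a) with $\varepsilon$ divided by a polynomial in $S,A,H,\iota$ gives contribution (b), for every target accuracy in $(0,1)$.

## 5 A Matching Lower Bound

**Theorem 5.1.** *Let $S,H\ge4$, $A\ge3$, $\Delta\ge1$, $\iota_0:=\log(SAH\Delta/\varepsilon)$, and $\varepsilon\le c/(SH\iota_0^2)$. Consider either*

- *(i) all games satisfying Assumption 3.1, with $n\ge C\Delta\iota_0$; or*
- *(ii) the cooperative games satisfying Assumption 3.1, with $\Delta\le H$ and $n\ge C\iota_0$.*

*A learner that outputs an $\varepsilon$-Nash policy with probability at least $2/3$ on every game in the class needs a budget of at least $c\,\Delta H^3SA/(\varepsilon^3\iota_0^4)$ trajectories.*

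Theorem 4.1(b) at accuracy $\varepsilon/(3C)$ and Markov's inequality give the matching upper bound.

**Corollary 5.1.** *Let $S,H\ge4$, $A\ge3$ and $\varepsilon\le1/K$. The minimax trajectory complexity of finding an $\varepsilon$-Nash policy is*

- *$\widetilde\Theta(\Delta H^3SA\,\varepsilon^{-3})$ for Markov potential games with $C\Delta\iota_0\le n\le\Delta/(K\varepsilon)$;*
- *$\widetilde\Theta(H^4SA\,\varepsilon^{-3})$ for cooperative games with any $n\ge C\iota_0$.*

## 6 Conclusion

In the range of Corollary 5.1, learning an equilibrium costs as much as solving $\Delta/\varepsilon$ single-agent problems, at $H^3SA/\varepsilon^2$ trajectories each. Our sharp results require $\varepsilon$ to be polynomially small, and our algorithm is centralized. The exact polynomial factors outside the range of Corollary 5.1 remain open.

---

# Supplementary Document

## A Convergence Analysis

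### A.1 Proof of Lemma 3.1: Disagreement Implies Inertness

Let $i\ne j$, and let $x$ lie at step $h$. Replace the part of $\pi$ before step $h$ by an arbitrary product policy $\nu$, and consider switching $\pi_i(\cdot|x)$ to the action $a$.

The switch changes the visiting probability of each node $y$ by $d^\nu(x)c(y)$, where $c(y)$ does not depend on $\nu$ and vanishes up to step $h$. Splitting the return at the visits to $C_l$ shows that the switch changes $J_l$ by
$$d^\nu(x)\Big[\alpha^i_l(x,a)+\sum_{y\in C_l}c(y)U_l(y)\Big],\qquad l\in\{i,j\}.$$

Since $x$ is not inert for $j$, there are $\nu,\nu'$ that differ only for agent $j$ and satisfy $d^\nu(x)\ne d^{\nu'}(x)$. For $y\in C_j$, the change of visiting probability is the same under $\nu$ and $\nu'$. For $y\in C_i$, it is zero under both. In either case $c(y)=0$.

Hence the switch changes $J_j-\Phi$ by $d^\nu(x)(\alpha^i_j-\alpha^i_i)(x,a)$. By Assumption 3.1, this change is also the same under $\nu$ and $\nu'$. Thus $\alpha^i_j(x,a)=\alpha^i_i(x,a)$. ∎

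### A.2 Proof of Lemma 4.1: Exact Transport and a Common Barrier

Only one agent moves, so step 4 gives
$$N_{t+1}(x)\pi^{t+1}(\cdot|x)=\beta N_t(x)\pi^t(\cdot|x)+\mathbf 1\{x_h^t=x\}\,p^t(\cdot|x).$$
Induction proves (4). Now consider the logarithmic barrier
$$\Psi_t:=\sum_x\Big[A\log N_t(x)+\sum_j\sum_a\log\big(A\pi^t_j(a|x)\big)\Big].$$
We have $\Psi_1=0$. By concavity and $N_t\le1/\delta$, we also have $\Psi_t\le SAH\log(1/\delta)$.

For $i=i_t$, the increment of $\Psi$ equals that of $\sum_{x,a}\log N_i(x,a)$. Each $N_i(x,a)$ is multiplied by $\beta$, and the visited pairs then gain 1. Since $\log(1+y)\ge\frac12\min\{1,y\}$,
$$\Psi_{t+1}-\Psi_t\ge-2\delta SAH+u_t/2.$$
Sum over $t$ and use $\log(1/\delta)\le1/\varepsilon\le\delta T$. ∎

### A.3 Proof of Lemma 4.2: Bound on the Estimation Error

For an adapted sequence with $|X_k|\le b$ and for $0<\theta\le1/(2b)$, with probability at least $1-2e^{-v}$,
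$$\Big|\sum_k(X_k-\mathbb E_kX_k)\Big|\le\theta\sum_kX_k^2+v/\theta.\tag{6}$$
This follows from the supermartingale given by $e^{y-y^2}\le1+y$ for $|y|\le1/2$. We let $\mathbb E_k$ condition on the history up to arrival at step $h$ of main trajectory $k$. Union bounds over iterations, agents, nodes and actions cost $v=O(\iota)$.

**(a)** The first claim is Hoeffding's inequality, since $L\eta^2\ge\varepsilon^{-1/3}\ge CH^2\iota$. A node is therefore added only when $G^i_j\ne G^i_i$ there. Lemma 3.1 and induction give the second claim.

**(b)** The first bound is (6) with $X_k=\chi_k$ and $\theta=1/10$, combined with (4).

For the second, let $P(y\to x)$ be the probability under $\pi^t$ of reaching $x$ from $y$. Apply (6) to $X_k=w_k\mathbf 1\{x^k_{h+1}=y\}$ for all $\theta\in\{2^{-1},\dots,2^{-T}\}$, and use (4). This gives
$$N_t(y)=\sum_{x\text{ at step }h}N_t(x)P(x\to y)+e(y),\qquad |e(y)|\le O^*\big(1+\sqrt{N_t(y)}\big).$$
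Fix $x$ and put $Z:=\max_yN_t(y)P(y\to x)$. Then $\sum_y|e(y)|P(y\to x)\le O^*(1+\sqrt Z)$.

Unrolling the recursion from the step of the maximizing $y$ gives $N_t(x)\ge Z-O^*(1+\sqrt Z)$, so $Z\le2N_t(x)+O^*(1)$. Unrolling it from $x_1$ now proves the claim. In particular, both $\hat N_j$ and $N_j$ lie within
$$\tfrac12M_t\,d^{\pi^t}\pi_j^t+O^*(1)\quad\text{of}\quad M_t\,d^{\pi^t}\pi^t_j.\tag{7}$$

**(c)** Fix $t,j,x,a$. For a deterministic function $V$ on the next step with values in $[0,H-1]$, and a number $q\in[0,H]$, put
$$Z_k:=\chi_k\big(r^k_{j,h}+V(x^k_{h+1})-q\big),\qquad Z_k':=\chi_k\big(V-U_j^{k\circ}\big)(x^k_{h+1}).$$
The function $U_j^{k\circ}$ is predictable, and $Z_k-Z_k'$ does not depend on $V$. A grid of spacing $T^{-3}$ has logarithmic size $O(\iota)$ for $q$ and $O(S\iota)$ for $V$.

Let $\theta:=C_1\iota/\kappa=C_1\varepsilon/H^2$, with $C_1$ a large constant. Apply (6) to $Z_k-Z'_k$ with $\theta$, and to $Z_k'$ with $S\theta$. After rounding to the grid, we obtain for all $V,q$ simultaneously
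$$\Big|\sum_k(Z_k-\mathbb E_kZ_k)\Big|\le\frac\kappa4+2\theta\sum_kZ_k^2+3S\theta\sum_kZ_k'^2 .$$
Substitute $V=V_j^\circ$ and $q=B_jV_j(x,a)$. By (4), $|\sum_k\mathbb E_kZ_k|\le H$. Hence
$$\hat N_j\,|\hat B_jV_j-B_jV_j|\le\frac\kappa3+2\theta\sum_kZ_k^2+3S\theta\sum_kZ_k'^2.\tag{8}$$
If $\hat N_j\le\kappa/H$, then $b_j=H$ and $\xi_j=0$. Assume otherwise, so that $b_j=\kappa/\hat N_j$ and $N_j\le2\hat N_j$. Both sums in (8) are at most $H^2\hat N_j$, which gives $\xi_j\le5C_1S\varepsilon$.

At a good iteration, $\sum_kZ_k'^2\le HD_t/\delta$. The last term of (8) is therefore at most $3C_1S^2A\kappa D_t\le\kappa/3$.

Finally, apply (6) with parameter $1/(2H^2)$ to $\chi_k(r^k_{j,h}+V(x^k_{h+1})-q)^2$, uniformly over the grid. With (4), this gives $\sum_kZ_k^2\le2N_j\sigma_j^2+O^*(1)$. The right side of (8) is then at most $\kappa+4\theta N_j\sigma_j^2$, so $\xi_j\le8\theta\sigma_j^2$. ∎

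### A.4 Proof of Lemma 4.3: Key Estimate of Algorithm 1

By (3), $\rho_j\ge-\xi_j$ for every action, and $\rho_j\le2b_j+\xi_j$ for the action $\mu_j(x)$. Thus $R_j\ge\rho_j^+\ge0$. We claim that for every policy $\nu$ of agent $j$,
$$\xi_j[\nu]\le\zeta_t+R_j[\nu]/20.\tag{9}$$
If $t$ is not good, this follows from $\xi_j\le CS\varepsilon$. If $t$ is good, use
$$(r_j+V_j^\circ(x'))^2\le V_j(x')^2+2H,\qquad (B_jV_j)^2\ge V_j(x)^2-2H\rho_j^+ .$$
Telescoping gives $\sigma_j^2[\nu]\le2H^2+2HR_j[\nu]$, and (9) follows from Lemma 4.2(c).

Since $|\rho_j|\le R_j+\xi_j$, we get $|\rho_j|[\pi_j]\le2g_t$. By (1) and (9),
$$J_j(\nu,\pi_{-j})-J_j(\pi)=\rho_j[\pi_j]-\rho_j[\nu]\le R_j[\pi_j]+\zeta_t,$$
which is the first inequality in (5).

Next, $\hat N_j|\hat B_jV_j-B_jV_j|\le\kappa+\hat N_j\xi_j$. Apply (7) to the nonnegative functions $R_j$ and $\xi_j$, and absorb the $O^*(1/M_t)$ terms into $\varepsilon_t$. This yields
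$$\tfrac12R_j[\pi_j]-3\xi_j[\pi_j]-2\varepsilon_t\le\Gamma_j/M_t\le\tfrac32R_j[\pi_j]+2\varepsilon_t .$$
Agent $i$ has the largest score, so (9) gives
$$\max_jR_j[\pi_j]\le4.5\,R_i[\pi_i]+9\zeta_t+12\varepsilon_t.$$
Also $R_i[\mu_i]\le2\mathsf b_t+2\xi_i[\mu_i]$, so (9) gives $R_i[\mu_i]\le3(\mathsf b_t+\zeta_t)$. Therefore
$$I_t=\rho_i[\pi_i]-\rho_i[\mu_i]\ge0.95\,R_i[\pi_i]-4\zeta_t-3\mathsf b_t .$$
The last two displays prove (5). ∎

### A.5 Proof of Theorem 4.1: Key Bound on the Nash Gap

Write $\langle X\rangle:=T^{-1}\sum_{t\le T}\mathbb EX_t$. We argue on $\mathcal E$. The random quantities that we average are $O^*(1)$ on every outcome, so the complement of $\mathcal E$ contributes a negligible $O^*(T^{-2})$.

Lemma 4.2(b) gives $b_j\le C\kappa\min\{1,1/N_j\}$. Also $M_t\ge\frac12\min\{t,1/\delta\}$. With Lemma 4.1, we obtain
$$\langle u\rangle\le CSAH\delta,\qquad \langle\mathsf b\rangle\le C\varepsilon,\qquad \langle\varepsilon_t\rangle\le C\varepsilon.\tag{10}$$
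For $i=i_t$, define
$$\omega(x,a):=\max_{j:\,x\notin C_j}|\alpha^i_j-\alpha^i_i|(x,a),\qquad z_t:=\sum_h\big(|\alpha^i_i|+\omega\big)(x^t_h,a^t_{i,h})\le3H^2,$$
where an empty maximum is zero.

**Step 1: the potential.** Since $\alpha^i_i(x,\cdot)$ has mean zero under $\pi^t_i$,
$$\Phi(\pi^{t+1})-\Phi(\pi^t)=\alpha^i_i[\pi^{t+1}_i]=\sum_h\frac{d^{\pi^{t+1}}(x_h^t)}{N_{t+1}(x^t_h)}\,\alpha^i_i(x^t_h,a^t_{i,h}).$$
At visited nodes, $N_{t+1}\ge\max\{1,N_t\}$. Lemma 4.2(b) and Cauchy–Schwarz therefore give
$$\sum_h\alpha^i_i(x^t_h,a^t_{i,h})\le M_{t+1}\big[\Phi(\pi^{t+1})-\Phi(\pi^t)\big]+O^*(\sqrt{z_tu_t}).$$
The left side has conditional mean $I_t$. The weights $M_t$ increase and are at most $1/\delta$. By summation by parts, the potential terms sum to at most $\Delta/\delta\le\varepsilon T$. Using (5), (10) and $\delta\le\varepsilon^2$, we get
$$\langle g\rangle\le C\big(\varepsilon+\langle\zeta\rangle\big)+O^*\big(\varepsilon\sqrt{\langle z\rangle}\big).\tag{11}$$
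In particular $\langle g\rangle=O^*(\varepsilon)$, which proves (a).

**Step 2: the advantages of played actions are small.** In a cooperative game, the test never changes a cut set. Put $n':=0$ in that case and $n':=n$ otherwise. At most $n'SH$ tests change a cut set. Let
$$\upsilon:=\varepsilon^{1/6}+n'\varepsilon/\Delta.$$
Call an iteration *settled* if the most recent test took place after iteration $1/\delta$ and changed no cut set. The fraction of unsettled iterations is $O^*(\upsilon)$.

After iteration $1/\delta$, one update changes the trajectory law in total variation by at most
$$\sum_h d^{\pi^{t+1}}(x^t_h)/N_{t+1}(x^t_h)=O^*(\delta).$$
It also changes the statistic (2) by $O^*(\delta)$ in mean absolute value. So each $G^i_j$ moves by at most $O^*(L\delta)\le\eta/2$ between tests. At settled iterations this gives $d^\pi\pi_i\,\omega\le3\eta$.

A deviation at a single node shows that $d^\pi(\alpha^i_i)^+\le\operatorname{Gap}(\pi)\le g_t$. Let $f:=(\alpha^i_i)^++\omega\le3H$. By (7), at settled iterations,
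$$f\le O^*\big((g_t+\eta)/\delta\big)\min\{1,1/N_i\}.$$
Using $f\le\sqrt{3Hf}$, we obtain
$$z_t\le\sum_h(2f-\alpha^i_i)(x^t_h,a^t_{i,h})\le O^*\Big(\sqrt{(g_t+\eta)u_t/\delta}\Big)-\sum_h\alpha^i_i(x^t_h,a^t_{i,h}).$$
By (5) and (10), $\langle I\rangle\ge-O^*(\varepsilon)$. Averaging and applying Cauchy–Schwarz gives $\langle z\rangle=O^*(\upsilon)$.

**Step 3: the values drift slowly.** Put
$$m_l:=\max_j\sum_yN_{l+1}(y)\,\big|U_j^{(l+1)\circ}-U_j^{l\circ}\big|(y).$$
Telescoping from iteration $k$ to iteration $t$ in the definition of $D_t$ gives
$$D_t\le\max_j\delta\sum_xN_t(x)|V_j-U_j^t|(x)+\delta\sum_{l<t}\beta^{t-1-l}m_l.\tag{12}$$
The difference $(V_j-U^t_j)(x)$ is the expected sum of $\rho_j$ under $\pi^t$ from $x$ until the next cut. So the first term of (12) is $O^*(g_t+\delta)$, by (7) and Lemma 4.3.

Suppose that no cut set changes between iterations $l$ and $l+1$. Let $i=i_l$, and let $P$ refer to $\pi^{l+1}$. Telescoping until the next cut gives
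$$\big|U_j^{(l+1)\circ}-U_j^{l\circ}\big|(y)\le\sum_{h:\,x^l_h\notin C_j}P(y\to x^l_h)\,\frac{|\alpha^i_j(x^l_h,a^l_{i,h})|}{N_{l+1}(x^l_h)}.$$
We have $\sum_yd^{\pi^{l+1}}(y)P(y\to x)\le Hd^{\pi^{l+1}}(x)$. By Lemma 4.2(b), it follows that $\sum_yN_{l+1}(y)P(y\to x)=O^*(N_{l+1}(x))$ at visited nodes. Hence $m_l=O^*(z_l)$.

There are at most $n'SH$ other values of $l$, and for them $m_l=O^*(1/\delta)$. Summing (12) over $t$ now gives $\langle D\rangle=O^*(\upsilon)$.

**Step 4: conclusion.** By Markov's inequality, the expected fraction of iterations that are not good is $O^*(\upsilon)$. Thus $\langle\zeta\rangle\le C\varepsilon+O^*(\varepsilon\upsilon)$, and (11) becomes
$$\langle g\rangle\le C\varepsilon+O^*\big(\varepsilon(\upsilon+\sqrt\upsilon)\big).$$
Under the hypotheses of (b), $\upsilon\le2K^{-1/6}$. The last term is then at most $\varepsilon$ for $K$ large enough. ∎

## B Proof of Theorem 5.1: The Lower Bound

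Notation is local to this section. We build a one-step game on logarithmically many agents, chain about $\Delta$ copies of it, and place independent chains at about $SH$ nodes. The same few agents do the statistically hard work in every copy. This stops the learner from spreading its errors over different agents.

### B.1 A Hidden Path Without Spurious Mixed Equilibria

Let $m$ be a multiple of 400 of order $C\iota_0$, with $C$ large. For a slope $\gamma>0$ fixed in B.4, put
$$\rho:=m/400,\qquad \theta:=10^6\gamma,\qquad \ell:=\lfloor10^{-6}/(\theta m)\rfloor.$$
Our parameters will satisfy $\ell\ge m$. "W.h.p." means with probability $1-e^{-\Omega(m)}$. All counts and inverse scales below are polynomial in $S,A,H,\Delta,1/\varepsilon,m$. So these exceptional events are negligible, even after union bounds.

There are three *register groups* of $m$ agents each, and two *switch* agents. The string $v_k\in[A]^m$, for $-2\le k\le\ell$, belongs to group $k\bmod3$. The strings $v_{-2},v_{-1},v_0$ are fixed. For $k\ge1$, $v_k$ is uniform among the strings that differ from $v_{k-3}$ in every coordinate.

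By Hoeffding's inequality, w.h.p. any two strings of one group differ in at least $m/4=100\rho$ coordinates. We then call the strings *separated*.

For a joint action $a$, let $e_k$ be the Hamming distance from $v_k$ to the actions of its group. Say that $a$ *hits* $k$ if $e_k\le\rho$. *Tube* $k$, for $1\le k\le\ell$, consists of the joint actions that hit both $k-1$ and $k-2$. Let $R$ be the indicator of the union of the tubes.

Given a parameter $P\in[0,10^{-6}/m]$, put
$$y_0:=m,\qquad y_k:=\tfrac12(m+e_{k-3}-e_k)\quad(1\le k\le\ell),\qquad y_{\ell+1}:=P/\theta.$$
If $k$ is the first tube containing $a$, define
$$\tau:=m(k-1)+y_k+\begin{cases}y_{k+1}&\text{if }e_k\le e_{k-3},\\ y_{k-1}-m&\text{otherwise.}\end{cases}$$
Then $0\le\theta\tau\le2\cdot10^{-6}$. For separated strings, only consecutive tubes intersect, and their formulas agree on the intersection. We use two properties.

- **(T1)** In tube $k$, changing an action of group $k$ to its symbol in $v_k$ raises $\tau$ by at least $1/2$. Changing it to its symbol in $v_{k-3}$ lowers $\tau$ by at least $1/2$. Both changes stay in the tube.
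- **(T2)** If $1\le k<\ell$ and $e_{k-2},e_{k-1},e_k\le6\rho$, then $\tau=m(k-1)+y_k+y_{k+1}$ on both tubes $k$ and $k+1$.

Let $e_*:=e_{-2}+e_{-1}+e_0$ and $O:=\mathbf 1\{e_*\le\rho\}\le R$. A switch is *on* if it plays action 1. With $z$ switches on, the common payoff is
$$u:=-\gamma e_*+\mathbf 1_{\{z=1\}}\big[-2+3O+R(1-\theta\tau)\big]+\mathbf 1_{\{z=2\}}\big[-3+R(10+\theta\tau)\big]\in[-4,8].$$
For a product distribution $p$, let $\mathrm{gap}_i$ be the best unilateral gain of agent $i$, and put
$$G(p):=\frac1m\sum_{\text{register}}\mathrm{gap}_i+\sum_{\text{switch}}\mathrm{gap}_i,\qquad c_0:=10^{-5}.$$

**Lemma B.1.** *If the strings are separated and $G(p)\le c_0\gamma$, then $\partial\,\mathbb E_pu/\partial P\ge1/2$.*

*Proof.* Put $\epsilon:=c_0\gamma$, and let bars denote means under $p$. A *push* of a set of agents toward a target is the sum of their gains from switching, one at a time, to their target symbols. Every push of register agents has mean at most $m\epsilon$.

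We use Chernoff bounds for Hamming distances $e$ and constants $b\ge1/2$. If $\bar e\le b\rho$, then $e\le2b\rho$ w.h.p. If $\bar e\ge b\rho$, then $e\ge b\rho/2$ w.h.p.

Let $w_l:=\Pr(z=l)$, $w:=w_1+w_2$, and $\lambda:=\theta(w_2-w_1)$. Up to a constant, the register agents face the payoff
$$-\gamma e_*+3w_1O+R\,(w_1+10w_2+\lambda\tau),\tag{13}$$
in which the coefficient of $R$ is at least $w/2$.

Up to an error of $10^{-5}$, turning on gains a switch $-2+3\bar O+\bar R$ if the other switch is off. It gains $-1-3\bar O+9\bar R$ if the other is on. Both switches have gap at most $\epsilon$, which gives the following.

- **(S1)** If $\bar O\ge0.9$, then both gains exceed 1, so $\lambda>0$.
- **(S2)** If $\bar R\le0.05$, or if $\bar O\le0.01$ and $w\le0.05$, then being on loses at least $1/2$. Hence $w\le4\epsilon$.
- **(S3)** If both switches are on with probability below $1/3$, then $w_2\le w_1/4$ and $\lambda\le-\theta w/2$.
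- **(S4)** If $\bar R\ge0.9$ and one switch is on with probability at least $1/3$, then the other gains at least $1/2$ from being on. The same then holds for the first, so $w_2\ge1-4\epsilon$.

*Step 1: $w>0.05$ and $\bar R>0.05$.* Push the whole register toward $(v_{-2},v_{-1},v_0)$.

Call $p$ *near* if $\bar e_*\le10\rho$. In that case $e_*\le20\rho$ w.h.p. This region meets only tube 1, where $\tau=y_1$. The moves do not decrease $R$ or $O$, and they do not increase $y_1$. If $\lambda\le0$, the push is at least $\gamma\bar e_*$, up to a negligible error. This forces $\bar e_*\le\rho/10$ and $\bar O\ge0.9$, contradicting (S1). So a near $p$ has $\lambda>0$, and $w\ge1/3$ by (S3).

If $p$ is not near, then w.h.p. $O$ vanishes at $a$ and at all its neighbors. If also $w\le0.05$, then $w\le4\epsilon$ by (S2). The push is then at least $10\rho\gamma-33mw>m\epsilon$, a contradiction.

Thus $w>0.05$ in both cases, and (S2) gives $\bar R>0.05$.

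*Step 2: $\bar R>0.9$.* Call an index $k$ *close* if $\bar e_k\le3\rho$. Each group has at most one close index. Call tube $k$ *relevant* if $k-1$ and $k-2$ are close. W.h.p., close indices have $e_k\le6\rho$, and neither $a$ nor any neighbor lies in an irrelevant tube. Since $\bar R>0.05$, there is either one relevant tube or two consecutive ones.

Push every group that has a close string toward that string. The indicator $R'$ of the relevant tubes is monotone in the independent events of agreement with these strings. By the Efron–Stein inequality, the moves increase $R'$ by at least $\operatorname{Var}R'$ in total expectation.

The moves do not decrease $O$ when $p$ is near, because the close indices then lie in $\{-2,-1,0\}$. Otherwise $O$ is negligible. By (13), up to a negligible error the push is at least
$$\tfrac w2\operatorname{Var}R'-3m(\gamma+4\theta m+P).$$
The subtracted term is below $2\cdot10^{-5}$, since $\ell\ge m$. If $\bar R\le0.9$, the push exceeds $10^{-3}>m\epsilon$, a contradiction.

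*Step 3: motion along the path.* By (S3) and (S4), one of two cases holds:

- *forward:* $w_2\ge1-4\epsilon$ and $\lambda\ge\theta/2$;
- *backward:* $\lambda\le-\theta/40$, so $p$ is not near.

Call an index $j$ *improving* if $\bar e_j\ge\rho/2$ and the following holds w.h.p.: whenever $R=1$, each change of an action of group $j$ to its symbol in $v_j$ keeps $R=1$ and raises $\lambda\tau$ by at least $|\lambda|/2$.

No index is improving. Indeed, when $R=0$ the last term of (13) cannot decrease. So the push of group $j$ toward $v_j$ would be, up to a negligible error, at least
$$\frac{\theta}{80}\cdot0.8\cdot\frac\rho4-\gamma m-12\epsilon m>5\gamma m .$$

In the backward case, let $k$ be the first relevant tube. Then $k-3$ is not close. This holds by minimality if $k\ge2$, and because $p$ is not near if $k=1$.

- If tube $k+1$ is not relevant or $\bar e_{k-2}\le\rho/2$, then w.h.p. $R=1$ implies membership in tube $k$. So $k-3$ is improving by (T1).
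- Otherwise, moves toward $v_{k-2}$ preserve membership in both tubes and lower $y_{k+1}$. So $k-2$ is improving by (T2).

The backward case is therefore impossible.

In the forward case, let $k$ be the last relevant tube, and suppose that the index $k$ is not close.

- If tube $k-1$ is not relevant or $\bar e_{k-1}\le\rho/2$, then w.h.p. $R=1$ implies membership in tube $k$. So $k$ is improving by (T1).
- Otherwise, moves toward $v_{k-1}$ preserve membership in both tubes and raise $y_{k-1}$. So $k-1$ is improving by (T2).

Hence $k$ is close, and maximality forces $k=\ell$. With probability at least $0.8$, $a$ then lies in tube $\ell$ and has $e_\ell\le e_{\ell-3}$. The coefficient of $P$ in $\mathbb E_pu$ is thus at least $0.8(w_2-w_1)\ge1/2$. ∎

### B.2 The Cost of Following the Path

**Lemma B.2.** *Let $0<\mu\le1/100$, and suppose that a query $a$ returns a Bernoulli variable with mean $\frac12+\mu u(a)$. There is an integer $N_0\asymp A/(\mu^2\theta^3m^4)$ such that any algorithm hits an index $\ge\ell-1$ within $N_0$ queries with probability at most $1/25$.*

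*Proof.* Put $B:=\lfloor cA/(\mu^2\theta^2m^3)\rfloor$ and $N_0:=\lfloor\ell B/10\rfloor$. Let $T_k$ be the time of the first query that hits an index $\ge k$. For $1\le k\le\ell-3$, we bound the probability of
$$E_k:=\{T_{k+2}\le\min(N_0,\,T_k+B)\}.$$

Define $u'$ by setting $e_j\equiv m$ for all $j\ge k+2$ in the definition of $u$. It depends only on the strings up to $v_{k+1}$. Suppose that $a$ hits no index $\ge k+2$. Then $|u(a)-u'(a)|\le3\theta m$. Moreover, $u(a)=u'(a)$ unless both of the following hold:

1. $a$ hits $k$ or $k+1$;
2. $a$ agrees with $v_{k+2}$ or $v_{k+3}$ in some coordinate.

Let $\mathbb Q$ be the law of the strings and the transcript when all answers use $u'$. Let $\mathbb P'$ use $u$ for queries made before time $T_k+B$ that hit no index $\ge k+2$, and $u'$ for the rest. The true probability of $E_k$ equals $\mathbb P'(E_k)$.

Under $\mathbb Q$, given the strings up to $v_{k+1}$, the transcript is independent of the later strings. Hence $\mathbb Q(E_k)\le N_0\ell e^{-m/8}$.

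The two answer laws can differ only during the $B$ queries that start with the first hit of $k$ or $k+1$. Under $\mathbb Q$, each of these queries satisfies condition 2 with probability at most $2m/(A-1)$. The chain rule gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P')\le CB\mu^2\theta^2m^3/A.$$
For small $c$, Pinsker's inequality yields $\Pr(E_k)\le1/50$.

There are at least $\ell/3$ odd values $k\le\ell-3$. If $T_{\ell-1}\le N_0$, at most $\ell/10$ of them have $T_{k+2}-T_k>B$. So at least half of these events $E_k$ occur, and Markov's inequality finishes the proof. ∎

### B.3 Chaining the Paths

Take $D$ independent paths, called *stages*, all played by the same register and switch agents. For each stage $k$, add a block of $m$ *memory* agents and an independent uniform secret in $[A]^m$. Let $f_k$ be the Hamming distance from the block's actions to its secret. The block is *locked* if $f_k\le\rho$.

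The stage of a joint action is its first unlocked block $k$. Let $g$ be the payoff $u$ of that stage, with $P=10^{-6}(m-f_k)/m^2$. If all blocks are locked, let $g:=0$. Put
$$\psi_k:=13\cdot\mathbf 1\{f_k\le\rho\}+(10\rho-f_k)^+/m\in[0,14],\qquad \varphi:=g+\sum_k\psi_k .$$

**Lemma B.3.** *Suppose that the strings of each stage are separated. With respect to $\varphi$, let $G(p)\le c_0\gamma/2$, and let every memory agent have gap at most $10^{-9}/m^2$. Then $\bar f_k\le\rho/2$ for every $k$.*

*Proof.* Let $k$ be the first violation. The earlier blocks are locked w.h.p. By assumption, the push of block $k$ toward its secret has mean at most $10^{-9}/m$.

Suppose first that $\bar f_k\le3\rho$. Then $\rho/4\le f_k\le6\rho$ w.h.p., and each corrected symbol adds $1/m$ to $\psi_k$. If the correction locks the block, $\psi_k$ gains another 13 while $g$ loses at most 12. Otherwise $g$ changes by at most $10^{-6}/m^2$. So w.h.p. the push is at least $\rho/(8m)$, a contradiction.

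Suppose now that $\bar f_k>3\rho$. Then w.h.p. the block is unlocked, even after one move. Up to a negligible error, the register and switch agents face stage $k$ with $P$ replaced by its mean, so Lemma B.1 applies. Each corrected symbol raises $P$ by $10^{-6}/m^2$ and does not lower $\psi_k$. By independence, the push is at least $3\rho\cdot10^{-6}/(2m^2)$, up to a negligible error. This is again a contradiction. ∎

### B.4 Embedding in a Markov Game

Use a waiting state, two absorbing states called good and bad, and $S-3$ game states. The *game nodes* are the game states at steps $2,\dots,\lfloor H/2\rfloor$. There are $W\asymp SH$ of them, and each carries an independent copy of B.3.

A trajectory starts in the waiting state and enters one uniformly random game node, regardless of the actions. From there it moves to the good or the bad state. The good state pays 1 to every agent in each of the last $H':=\lceil H/2\rceil$ steps. Let $\mu:=\Lambda/H'$, with $\Lambda$ as follows.

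- **Case (i).** Take $D=\lfloor\Delta\rfloor$ and $\Lambda=1/200$. The good state is entered with probability $\frac12+\mu g(a)$. At the game node, the agents of memory block $k$ receive $\Lambda\psi_k(a)$.
- **Case (ii).** Take $D=1$ and $\Lambda=\Delta/200$. The good state is entered with probability $\frac12+\mu\varphi(a)$.

There are no other rewards, so the game in case (ii) is cooperative. In both cases $\mu\le1/100$, and $\frac\Lambda W\sum_{\text{nodes}}\mathbb E\varphi$ is a potential with range at most $\Lambda(12+14D)\le\Delta$. The construction uses $(D+3)m+2\le n$ agents, and the remaining agents have no effect.

Set $\gamma:=20\varepsilon/(c_0\Lambda)$. The bound on $\varepsilon$ in the theorem ensures $\ell\ge m$.

Suppose that a learner succeeds with a budget of $N\le WDN_0/20$ trajectories. Choose a uniformly random pair of a game node and a stage, and let $f$ be the distance to that pair's secret. After the learner stops, draw a joint action $a^*$ from its output at that node. We bound $\Pr(f(a^*)\le10\rho)$ in two ways.

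*Lower estimate.* An $\varepsilon$-Nash policy satisfies $\frac\Lambda W\sum_{\text{nodes}}\mathrm{gap}_i\le\varepsilon$ for every agent $i$. So the average of $G$ over the nodes is at most $5\varepsilon/\Lambda$, and at least half of the nodes have $G\le c_0\gamma/2$. Every memory gap at every node is at most $W\varepsilon/\Lambda\le10^{-9}/m^2$.

With probability at least $0.6$, the learner succeeds and all stages are separated. By Lemma B.3, the chosen pair has $\bar f\le\rho/2$ with probability at least $0.3$. Markov's inequality then gives $\Pr(f(a^*)\le10\rho)\ge0.28$.

*Upper estimate.* A *query of the pair* is a joint action played at its node whose stage is the chosen one. Consider the modified environment in which $f\equiv m$. It does not depend on the secret. It agrees with the true environment until either a joint action at the node has $f\le10\rho$, or a query of the pair hits an index $\ge\ell-1$. If $f(a^*)\le10\rho$, one of the following occurs.

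1. The first of these two events happens no later than the second, counting $a^*$ as a final action. This has probability at most $(N+1)e^{-m/8}$.
2. The second happens first, within $N_0$ queries of the pair. Everything else in the modified environment can be simulated without this pair's strings. By Lemma B.2, this has probability at most $1/25$.
3. The pair receives more than $N_0$ queries. Each trajectory queries at most one pair, so this has probability at most $1/20$.

These probabilities sum to less than $0.1$, which contradicts the lower estimate. Since $D\Lambda\asymp\Delta$, every successful learner therefore has
$$N>\frac{WDN_0}{20}\ge c\,SH\cdot D\cdot\frac{A}{\mu^2\theta^3m^4}\ge c'\,\frac{\Delta H^3SA}{\varepsilon^3\iota_0^4}.\qquad∎$$
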